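# On Maximal Inequalities in the Gain for the LMS Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*—Copies of the LMS algorithm**

$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon Y_k(\psi_{k+1}-Y_k^Th_k^\epsilon)$$

**are run on the same data from the same initial vector $h_0\in\Re^d$, one copy for each gain $\epsilon$. We show that the largest gain controls all the smaller ones at once. If $\epsilon_0|Y_k|^2\le1$ for all $k$, then for every $N$**

$$\sum_{k<N}\ \sup_{0<\epsilon\le\epsilon_0}\big(Y_k^T(h_k^\epsilon-h_0)\big)^2\le K^d\sum_{k<N}\big(Y_k^T(h_k^{\epsilon_0}-h_0)\big)^2,$$

**where $K$ is an absolute constant. The inequality holds on every sample path, with no stationarity, mixing or excitation condition. For $N\ge16$ the factor $K^d$ may be replaced by $K(\log\log N)^2$, and this order is optimal among factors independent of $d$. A factor independent of $N$ must grow at least like $(\log d)^2$.**

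**For stationary ergodic data with integrable responses, bounded regressors and a nonsingular regressor covariance, we deduce an inequality of Doob's type for the steady state. It converts any mean-square rate for the prediction error, as $\epsilon\to0$, into a slightly weaker almost-sure rate.**

***Index Terms*—Adaptive filtering, almost-sure bounds, maximal inequalities, Carleson embedding.**

## I. Introduction

Given regressors $Y_k\in\Re^d$ and real responses $\psi_{k+1}$, the LMS algorithm with gain $\epsilon>0$ is

$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon Y_k(\psi_{k+1}-Y_k^Th_k^\epsilon),\qquad h_0^\epsilon=h_0.\tag{1.1}$$

A mean-square analysis treats one gain at a time. An almost-sure statement as $\epsilon\to0$ concerns the whole family $\{h^\epsilon\}$ on one sample path. Kouritzin [6] handled this family by estimating a supremum over each dyadic block of gains and summing over the blocks. Under moment bounds on the partial sums of the data, he obtained almost-sure rates for the distance between (1.1) and its mean recursion. Joslin and Heunis [4] later proved a law of the iterated logarithm. Wang *et al.* [11] recently gave almost-sure rates for the steady state of contractive stochastic approximation with independent or Markov noise. All of these results depend on quantitative assumptions about the dependence in the data.

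For ordinary averages, the maximal inequalities of Hardy–Littlewood, Wiener and Doob make a summation over blocks unnecessary. They bound the supremum over all averaging lengths by a single term, with a universal constant. We ask whether the LMS family has such an inequality. Is the supremum over all gains controlled by the largest gain alone, whatever the data?

Three earlier results are close to this question.

1. Hassibi, Sayed and Kailath [3] showed that, for one gain with $\epsilon|Y_k|^2<1$, the energy of the prediction errors is bounded by that of the disturbances. Applied to $m$ gains, this costs a factor $m$.
2. If $d=1$ and $Y_k\equiv1$, then (1.1) forms exponential averages, and the Hardy–Littlewood theorem answers the question.
3. The matrix Carleson embedding theorem of Culiuc and Treil [2] gives a maximal inequality, with constant $O(d^2)$, for least-squares fits on the cells of nested partitions. A natural strengthening of it is false [9].

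For $d\ge2$, LMS estimates are neither positive averages nor least-squares fits on nested cells. The filter has $d$ memory lengths. They vary with time, can far exceed $1/\epsilon$, and need not decrease as $\epsilon$ grows. We prove that a maximal inequality nevertheless holds in every dimension.

As in [6], we work with the more general recursion

$$h_{k+1}^\epsilon=h_k^\epsilon+\epsilon(b_k-A_kh_k^\epsilon),\qquad h_0^\epsilon=h_0.\tag{1.2}$$

It reduces to (1.1) when $A_k=Y_kY_k^T$ and $b_k=Y_k\psi_{k+1}$, and it also covers sliding-window versions of (1.1). Section II states the results, Section III proves them, and Section IV discusses what remains open. The technical lemmas are in the Appendix.

## II. Main Results

We impose two conditions, for every $k$:

(C0) $A_k$ is symmetric and positive semidefinite.

(C1) $\|A_k\|\le1$.

Gains lie in $(0,1]$. Any other bound in (C1) reduces to this one by rescaling the gains. Errors are measured by

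$$|x|_k=(x^TA_kx)^{1/2},$$

which for (1.1) is the prediction error $|Y_k^Tx|$. The symbol $\log$ has base 2, and $K$ is a sufficiently large absolute constant.

*Proposition 2.1:* Under (C0) and (C1), for all vectors $b_k$ and $h_0$, all $N\ge1$ and all $0<\epsilon_0\le1$,

$$\sum_{k=0}^{N-1}\ \sup_{0<\epsilon\le\epsilon_0}|h_k^\epsilon-h_0|_k^2\le\Gamma\sum_{k=0}^{N-1}|h_k^{\epsilon_0}-h_0|_k^2,\tag{2.1}$$

where one may take

(i) $\Gamma=K^d$, or

(ii) $\Gamma=K(\log\log N)^2$ if $N\ge16$.

Part (i) is the principal result. The next proposition shows that $\Gamma$ cannot be independent of both $d$ and $N$.

*Proposition 2.2:* For each $d\ge2$ there are $N_d\le(2d)^{Kd}$ and periodic data with $|Y_k|\le1$ for which (1.1), started at $h_0=0$, satisfies

$$\sum_{k<N_d}\ \sup_{0<\epsilon\le1}(Y_k^Th_k^\epsilon)^2\ge\frac{(\log d)^2}{K}\sum_{k<N_d}\psi_{k+1}^2>0.$$

*Remark 2.1:* Lemma A.1(i) gives $\sum(Y_k^Th_k^1)^2\le\sum\psi_{k+1}^2$, so $\Gamma\ge(\log d)^2/K$ for these data. Given a large $N$, take the largest $d$ with $(2d)^{Kd}\le N$ and extend the data by zeros. This shows that the order in Proposition 2.1(ii) is exact.

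The first consequence is a maximal form of the bound in [3].

*Corollary 2.3:* In (1.1), let $|Y_k|\le1$ and write $\psi_{k+1}=Y_k^Tf+\xi_k$, where $f\in\Re^d$ is arbitrary. For all $N$ and all $0<\epsilon_1\le1$,

$$\sum_{k<N}\ \sup_{\epsilon_1\le\epsilon\le1}\big(Y_k^T(h_k^\epsilon-f)\big)^2\le K^d\Big(\frac{|h_0-f|^2}{\epsilon_1}+\sum_{k<N}\xi_k^2\Big).$$

*Example 2.1:* Filters with different gains are often run in parallel and their predictions mixed [1]. Every convex mixture of filters with gains in $[\epsilon_1,1]$ obeys the bound of Corollary 2.3. The number of filters is irrelevant, and the mixing weights may be chosen afresh at each step, even with hindsight.

For the probabilistic consequences we add a third condition.

(C2) $\{(A_k,b_k),\ k\in\mathbb Z\}$ is stationary and ergodic, $E|b_0|<\infty$, and $EA_0$ is nonsingular.

Let $f=(EA_0)^{-1}Eb_0$, the limit of the mean recursion. The stationary solution of (1.2) is

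$$\bar h_k^\epsilon=f+\epsilon\sum_{l<k}(I-\epsilon A_{k-1})\cdots(I-\epsilon A_{l+1})(b_l-A_lf).\tag{2.2}$$

*Corollary 2.4:* Under (C0)–(C2), the series (2.2) almost surely converges locally uniformly in $\epsilon\in(0,1]$, and the following hold for $0<\epsilon_0\le1$.

(i) $\displaystyle E\sup_{0<\epsilon\le\epsilon_0}|\bar h_0^\epsilon-f|_0^2\le K^d\,E|\bar h_0^{\epsilon_0}-f|_0^2.$

(ii) Suppose that $E|\bar h_0^\epsilon-f|_0^2\le\rho(\epsilon)$ for a function $\rho:(0,\epsilon_0]\to(0,1]$. Let $\varphi$ be positive and nondecreasing, with $S=\sum_{i\ge0}1/\varphi(2^i)<\infty$. Then there is a random variable $\Xi$ with $E\Xi^2\le2K^dS$ such that, almost surely,

$$|\bar h_0^\epsilon-f|_0\le\Xi\,\big[\rho(\epsilon)\,\varphi(1/\rho(\epsilon))\big]^{1/2}\quad\text{for all }0<\epsilon\le\epsilon_0.$$

*Remark 2.2:* The loss in (ii) depends only on the mean-square rate itself. The bound is therefore useful even when $\sum_j\rho(2^{-j})=\infty$, where summing over dyadic blocks of gains fails. The second moment of $\Xi$ does not depend on the conditioning of $EA_0$.

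*Example 2.2:* If the data in Corollary 2.4 are also independent, then $\bar h_0^\epsilon$ is independent of $A_0$. By the conditional Jensen inequality, (i) then holds with $|x|_0^2$ replaced by the excess risk $x^T(EA_0)x$.

## III. Proofs of the Main Results

Below, $C$ denotes an absolute constant whose value may change. We write $\|\cdot\|$ for $\ell^2$, $L^2$ and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

Put $B_k=A_k^{1/2}$. For $v=(v_0,\dots,v_{N-1})$ with $v_k\in\Re^d$, define

$$(Lv)_k=B_k\sum_{l<k}B_lv_l,\qquad P^\epsilon=I-(I+\epsilon L)^{-1},\qquad(P^*v)_k=\sup_{0<\epsilon\le1}|(P^\epsilon v)_k|.\tag{3.1}$$

Thus $(P^\epsilon v)_k=B_kx_k$, where $x_0=0$ and $x_{k+1}=x_k+\epsilon B_k(v_k-B_kx_k)$. By (C1),

$$2\langle Lv,v\rangle=\Big|\sum_kB_kv_k\Big|^2-\sum_k|B_kv_k|^2\ge-\|v\|^2.\tag{3.2}$$

Let $o_k^\epsilon=B_k(h_k^\epsilon-h_0)$. Summing (1.2) shows that $(\epsilon^{-1}I+L)o^\epsilon$ does not depend on $\epsilon$. Hence

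$$o^\epsilon=\frac{\epsilon}{\epsilon_0}\,o^{\epsilon_0}+\Big(1-\frac{\epsilon}{\epsilon_0}\Big)P^\epsilon o^{\epsilon_0}.$$

Proposition 2.1 therefore follows from the two bounds

$$\|P^*v\|\le C^d\|v\|,\qquad\|P^*v\|\le C(\log\log N)\|v\|.\tag{3.3}$$

By Lemma A.1(iii), it suffices to take the supremum over the gains $\gamma_j=4^{-j}$, $j\ge0$. We begin with the second bound, which is simpler.

*Proof of Proposition 2.1(ii):* We use Rademacher–Menshov chaining [5]. Let $m$ be the least integer with $4^{2^m}\ge N$, so that $m\le\log\log N$. Since $\|L\|\le N$, Lemma A.1(i) gives

$$\sum_{j\ge2^m}\|P^{\gamma_j}v\|\le3\|v\|.$$

For $j<2^m$, the binary expansion of $j$ writes $P^{\gamma_j}v-P^1v$ as a sum of increments over dyadic blocks of indices, with at most one block of each length $1,2,\dots,2^{m-1}$. By Lemma A.1(ii), the squared norms of all increments of a given length sum to at most $\|v\|^2$. The maximum over $j<2^m$ thus has norm at most $(m+1)\|v\|$. □

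*Proof of Proposition 2.1(i):* There are four steps.

*Step 1: continuous time.* Let $B(t)=B_k$ on $[k,k+1)$ for $0\le k<N$, let $B(t)=I$ for $t<0$, and put $A=B^2$. On $L^2([0,N);\Re^d)$ define

$$(\mathcal Lw)(t)=B(t)\int_0^tB(r)w(r)\,dr,\qquad\mathcal P^\epsilon=I-(I+\epsilon\mathcal L)^{-1}.$$

Since $\langle\mathcal Lw,w\rangle=\frac12|\int Bw|^2\ge0$, we have $\|(I+\epsilon\mathcal L)^{-1}\|\le1$. Let $\iota$ be the isometry taking sequences to step functions. On $[k,k+1)$ we have $(\mathcal L\iota v-\iota Lv)(t)=(t-k)A_kv_k$. Consequently

$$\mathcal P^\epsilon\iota-\iota P^\epsilon=\epsilon(I+\epsilon\mathcal L)^{-1}(\mathcal L\iota-\iota L)(I+\epsilon L)^{-1}$$

has norm at most $2\epsilon$, which is summable over the $\gamma_j$. It remains to prove

$$\Big\|\max_{0\le j\le j^*}|\mathcal P^{\gamma_j}w|\Big\|\le C^d\|w\|\quad\text{for every finite }j^*.\tag{3.4}$$

*Step 2: linearization.* For $r\le t$, let $\Phi_j(t,r)$ be the transition matrix of $\dot x=-\gamma_jAx$. It is an invertible contraction, and

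$$(\mathcal P^{\gamma_j}w)(t)=\gamma_jB(t)\int_0^t\Phi_j(t,r)B(r)w(r)\,dr.$$

Fix measurable choices of an index $j(t)\le j^*$ and a unit vector $e(t)$ for $t\in[0,N)$, and write $\gamma(t)=\gamma_{j(t)}$. For $r\le t$ put

$$z_t(r)=\gamma(t)^{1/2}\,\Phi_{j(t)}(t,r)^TB(t)e(t),\qquad G_t(r)=\gamma(t)^{1/2}B(r)z_t(r).$$

Define $T:L^2((-\infty,N);\Re^d)\to L^2([0,N))$ by

$$Tw(t)=\int_{-\infty}^tG_t(r)^Tw(r)\,dr.$$

A suitable choice of $j(\cdot)$ and $e(\cdot)$ makes $Tw$ equal to the maximum in (3.4). So it suffices to show that $\|T\|\le C^d$ for every choice.

We have $\partial_rz_t=\gamma(t)Az_t$. In particular $|z_t(r)|$ is nondecreasing in $r$ and at most 1. Differentiating $z_t^Tz_{t'}$ gives

$$\int_a^bG_t^TG_{t'}\,dr=\frac{\sqrt{\gamma(t)\gamma(t')}}{\gamma(t)+\gamma(t')}\Big[z_t^Tz_{t'}\Big]_a^b,\qquad a\le b\le\min(t,t').\tag{3.5}$$

With $\kappa(j,j')=4^{-|j-j'|}$, the fraction is at most $\kappa(j(t),j(t'))^{1/2}$. It equals $1/2$ when $t=t'$.

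*Step 3: the $d$ memory lengths.* For $J=[a,b]$ and $1\le n\le d$, let

$$D_n^j(J)=-2\ln(\sigma_1\cdots\sigma_n),\qquad\sigma_i=\sigma_i(\Phi_j(b,a)).$$

This measures the damping, over $J$, of the $n$ least damped directions. It is nonnegative, nondecreasing in $n$, continuous in the endpoints, and at most $2d(b-a)$. It tends to infinity as $a\to-\infty$. The product $\sigma_1\cdots\sigma_n$ is the norm of the $n$th exterior power, so $D_n^j$ is superadditive over adjacent intervals.

Fix $\eta=1/400$ and set $\sigma_{d+1}=0$. If $D_n^j(J)\le\eta$, then

$$\sigma_n\ge e^{-\eta/2}>0.9,\qquad3\sigma_{n+1}\le4e^{-D_{n+1}^j(J)/2}\quad(\text{the latter for }n<d).\tag{3.6}$$

For each $t$, let $a_n=a_n(t)$ be the largest $a$ with $D_n^{j(t)}([a,t])=\eta$. Then $a_1\le\dots\le a_d<t$. Put $a_{d+1}=t$ and

$$\alpha_n=\alpha_n(t)=|z_t(a_n)|,$$

with $\alpha_n(t)=0$ for $t\notin[0,N)$. In the rest of this step the index $j(t)$ is omitted from $D$ and $\Phi$.

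For $n<d$ and $a_n\le r\le a_{n+1}$, apply Lemma A.3 with $X=\Phi(a_{n+1},r)^T$, $Z=\Phi(r,a_n)^T$ and $z=z_t(a_{n+1})$. By (3.6),

$$|z_t(r)|\le2\alpha_n+4\alpha_{n+1}e^{-D_{n+1}([r,a_{n+1}])/2}.\tag{3.7}$$

For $1\le n<d$, let $c_n=c_n(t)$ be the largest $r\in[a_n,a_{n+1}]$ with $|z_t(r)|\le4\alpha_n$. Put $c_0=-\infty$ and $c_d=t$. Then, for $1\le n\le d$,

$$|z_t(r)|\le\begin{cases}4\alpha_n,&a_n\le r\le c_n,\\[2pt] 8\alpha_ne^{-D_n([r,a_n])/2},&c_{n-1}<r\le a_n.\end{cases}\tag{3.8}$$

The first line holds by definition for $n<d$, and by (3.6) for $n=d$. The second is immediate for $n=1$. For $n>1$ it follows from (3.7) with $n-1$ in place of $n$, because $2\alpha_{n-1}<|z_t(r)|/2$ when $r>c_{n-1}$.

The points $a_n$ and $c_n$ are hitting times of functions continuous in $r$, so they are measurable in $t$.

*Step 4: induction on the memory length.* Write $T=T_1+\dots+T_d$, where

$$T_nw(t)=\int_{c_{n-1}(t)}^{c_n(t)}G_t^Tw\,dr,$$

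and put $T_{>n}=\sum_{m>n}T_m$. Define the Carleson constants

$$Q_n=\sup\Big\{\int_J\kappa(j,j(t))\,\alpha_n(t)^2\,dt\ :\ 0\le j\le j^*,\ D_n^j(J)\le\eta\Big\},\tag{3.9}$$

where $J$ ranges over compact intervals in $(-\infty,N]$, and set $Q_{d+1}=0$. Each $Q_n$ is at most $N$, hence finite. Lemmas A.5 and A.6 state that

$$\|T_n\|\le CQ_n^{1/2},\qquad Q_n\le C\big(d+\|T_{>n}\|^2+Q_{n+1}\big).$$

Therefore $S_n=d^{1/2}+\sum_{m\ge n}Q_m^{1/2}$ satisfies $S_n\le CS_{n+1}$, with $S_{d+1}=d^{1/2}$. Hence $\|T\|\le CS_1\le C^d$, after enlarging $C$. □

*Proof of Proposition 2.2:* We embed the classical Hilbert-matrix example of large partial sums [5], [7]. The $d\times d$ matrix with entries $1/(\pi(r-i+\frac12))$ is a contraction, by Hilbert's inequality. Its lower triangular part maps the unit vector $u=d^{-1/2}(1,\dots,1)^T$ to a vector whose $r$th entry is at least $\ln(r+1)/(\pi\sqrt d)$. Every real contraction is a convex combination of orthogonal matrices. By convexity, there are an orthogonal matrix $U$ and an absolute constant $c>0$ such that

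$$\sum_{r=1}^ds_r^2\ge c^2(\log d)^2,\qquad s_r=\sum_{i\le r}U_{ri}u_i.\tag{3.10}$$

Let $\theta=K_0d$, where $K_0$ is a large absolute integer. Put

$$\Lambda=\operatorname{diag}(\theta^{-2},\dots,\theta^{-2d}),\qquad M=\theta^{2d+4},\qquad N_d=2Md.$$

Let $U_r$ be the $r$th row of $U$, written as a column. For $k=md+r-1$ with $0\le m<2M$ and $1\le r\le d$, take

$$Y_k=\Lambda^{1/2}U_r,\qquad\psi_{k+1}=U_r^Tu.$$

Then $|Y_k|\le1$ and $\|\psi\|^2=2M$.

The sequence of predictions $Y_k^Th_k^\epsilon$ is $\psi-(I+\epsilon L_1)^{-1}\psi$, where $L_1$ is strictly lower triangular with entries $Y_k^TY_l$. Let $L_0$ be obtained from $L_1$ by deleting the entries with $k$ and $l$ in the same period, so that $\|L_1-L_0\|\le d$. Both matrices satisfy $\langle L_iv,v\rangle\ge-\frac12\|v\|^2$. For $L_0$, this follows by grouping (3.2) by periods, since $\Lambda^{1/2}U^T$ is a contraction. By Lemma A.1(i), replacing $L_1$ by $L_0$ changes the predictions by at most $4\epsilon d\|\psi\|$ in norm.

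The matrix $L_0$ describes the algorithm that updates once per period, namely $x_{m+1}=x_m+\epsilon(\Lambda^{1/2}u-\Lambda x_m)$. Its prediction at position $r$ of period $m$ is

$$\sum_iU_{ri}u_i\big(1-(1-\epsilon\theta^{-2i})^m\big).$$

At position $r$ use the gain $\theta^{2r+1}/M\le\theta^{-3}$. For $M\le m<2M$, the bracket is within $2/\theta$ of 1 when $i\le r$, and within $2/\theta$ of 0 when $i>r$. The prediction is therefore within $2/\theta$ of $s_r$. By (3.10),

$$\Big\|\sup_{\epsilon\le1}|Y_k^Th_k^\epsilon|\Big\|\ge c\sqrt M\log d-\frac{2\sqrt{Md}}{\theta}-\frac{4d^2\sqrt{2M}}{\theta^3}\ge\frac c2\sqrt M\log d,$$

provided $K_0$ is large enough. □

*Proof of Corollary 2.3:* Let $x_k^\epsilon$ solve $x_{k+1}=(I-\epsilon A_k)x_k$ with $x_0=h_0-f$, and put $y_k^\epsilon=B_kx_k^\epsilon$. Since $|(I-\epsilon A_k)x|^2\le|x|^2-\epsilon|x|_k^2$,

$$\|y^\epsilon\|^2\le|x_0|^2/\epsilon.\tag{3.11}$$

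Also $(I+\epsilon L)y^\epsilon$ does not depend on $\epsilon$, so $y^\epsilon=y^{\epsilon_1}-(1-\epsilon_1/\epsilon)P^\epsilon y^{\epsilon_1}$.

Put $v_k=\xi_kY_k/|Y_k|$, with $v_k=0$ if $Y_k=0$. Then $B_k(h_k^\epsilon-f)=y_k^\epsilon+(P^\epsilon v)_k$. For $\epsilon\ge\epsilon_1$, its norm is at most $|y_k^{\epsilon_1}|+(P^*y^{\epsilon_1})_k+(P^*v)_k$. Now apply (3.3) and (3.11). □

*Proof of Corollary 2.4:* Fix $\epsilon_1\in(0,1]$ and let

$$m_n=\max_{\epsilon_1\le\epsilon\le1}\|(I-\epsilon A_{-1})\cdots(I-\epsilon A_{-n})\|\le1.$$

Such a product preserves the norm of $x$ only if every $A_{-l}x$ vanishes. By the ergodic theorem, $A_{-1}+\dots+A_{-n}$ is nonsingular with positive probability for large $n$, and on that event $m_n<1$. The subadditive ergodic theorem then shows that $m_n$ decays geometrically almost surely. Since $|b_{-n}|=o(n)$ almost surely, (2.2) converges uniformly on $[\epsilon_1,1]$.

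For (i), we may assume that $v_k=B_k(\bar h_k^{\epsilon_0}-f)$ has a finite second moment. For $\epsilon\le\epsilon_0$, the sequence

$$x_k=\bar h_k^\epsilon-f-\frac\epsilon{\epsilon_0}(\bar h_k^{\epsilon_0}-f)$$

satisfies $x_{k+1}=x_k+\epsilon B_k\big((1-\epsilon/\epsilon_0)v_k-B_kx_k\big)$. Hence, for $k\ge0$,

$$|\bar h_k^\epsilon-f|_k\le|v_k|+(P^*v)_k+|y_k^\epsilon|,$$

where $y^\epsilon$ is the response to the initial value $x_0$. By (3.11), $y^\epsilon$ is square summable.

Take the maximum over a finite set of gains and the $\ell^2$ norm over $k<N$. Apply (3.3), divide by $\sqrt N$, and let $N\to\infty$. The ergodic theorem gives (i) for that finite set. Monotone convergence and continuity in $\epsilon$ give (i) in general.

For (ii), let $F_i$ be the supremum of $|\bar h_0^\epsilon-f|_0^2$ over the gains with $2^{-i-1}<\rho(\epsilon)\le2^{-i}$, or zero if there are none. By (i) and monotone convergence, $EF_i\le K^d2^{-i}$. Take $\Xi^2=\sum_{i\ge0}2^{i+1}F_i/\varphi(2^i)$. □

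## IV. Discussion

In fixed dimension, the supremum over all gains costs only a constant factor. When the dimension is unrestricted, the exact cost over $N$ steps is of order $(\log\log N)^2$.

We have not determined how the best constant independent of $N$ grows with $d$. It lies between $(\log d)^2/K$ and $K^d$. The exponential comes from Step 4, where each memory length is estimated through the shorter ones at the cost of a constant factor. That step is similar in spirit to the induction on regressors used by Lai, Robbins and Wei [8] for least squares. The polynomial constant in [2] suggests that $K^d$ can be improved.

The results concern prediction errors, and they require $\epsilon\|A_k\|\le1$. They do not imply the bounds of [6], which concern the Euclidean error, maximized over time, for possibly unbounded data. What they provide is an estimate for the supremum over gains that needs no dependence condition.

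## Appendix: Technical Results

The first lemma concerns discrete time. Its part (iii) is a square-function argument of the kind used by Stein [10].

*Lemma A.1:* Let $L$ be a matrix with $\langle Lv,v\rangle\ge-\frac12\|v\|^2$ for all $v$. Let $P^\epsilon=I-(I+\epsilon L)^{-1}$ and $0<\epsilon'<\epsilon\le1$. Then:

(i) $\|(I+\epsilon L)^{-1}\|\le2$ and $\|P^\epsilon\|\le\min(1,2\epsilon\|L\|)$.

(ii) $\|P^\epsilon v-P^{\epsilon'}v\|^2\le\|P^\epsilon v\|^2-\|P^{\epsilon'}v\|^2$.

(iii) For the $L$ of (3.1), $\|P^*v\|\le\big\|\sup_{j\ge0}|P^{\gamma_j}v|\big\|+2\|v\|$.

*Proof:* The inequality $\langle(I+\epsilon L)v,v\rangle\ge\frac12\|v\|^2$ gives the first bound in (i). With $y=(I+\epsilon L)^{-1}v$, we have $P^\epsilon v=\epsilon Ly$ and $\|v\|^2\ge\|\epsilon Ly\|^2+(1-\epsilon)\|y\|^2$. This gives the rest of (i).

For $s\ge1$, put $o(s)=P^{1/s}v$, so that $(sI+L)o(s)=Lv$. If $s'>s$, then

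$$(sI+L)\big(o(s)-o(s')\big)=(s'-s)\,o(s').$$

Taking the inner product with $o(s)-o(s')$ gives $\langle o(s'),o(s)-o(s')\rangle\ge0$, which is (ii).

Similarly $o=-(sI+L)\dot o$, so

$$-\frac d{ds}\|o\|^2\ge(2s-1)\|\dot o\|^2\ge s\|\dot o\|^2.$$

Hence $\int_1^\infty s\|\dot o\|^2ds\le\|v\|^2$. For $4^j\le s\le4^{j+1}$, the Cauchy–Schwarz inequality gives

$$|o_k(s)-o_k(4^j)|^2\le(\ln4)\int_1^\infty\tau|\dot o_k(\tau)|^2\,d\tau.$$

Summing over $k$ proves (iii). □

Next is a covering lemma. Given a measurable function $p$ with finitely many integer values, call a set *simple* if it is a finite union of compact sets on each of which $p$ is constant. By inner regularity, it suffices to bound integrals of nonnegative functions over simple subsets.

*Lemma A.2:* Let $F\subset\Re$ be simple. Attach to each $t\in F$ an interval $J_t=(a(t),t]$, with lengths bounded away from zero. Then there are finitely many points $t_i\in F$ such that:

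(i) each $t\in F$ lies in some $J_{t_i}$ with $p(t_i)\le p(t)$;

(ii) a pairwise disjoint subfamily of the $J_{t_i}$ accounts for at least two thirds of $\sum_i4^{-p(t_i)}$.

*Proof:* Go through the values of $p$ in increasing order. At each value, repeatedly select the largest point with that value which is not yet covered, together with its interval. Such a point exists whenever any remain, because the uncovered part is closed under increasing limits. Intervals selected at the same value are disjoint, and only finitely many are selected. This proves (i).

Now discard every interval that meets an earlier one. The remaining intervals are disjoint. The right endpoint of a discarded interval was uncovered when it was selected. The interval must therefore contain an earlier point $t_i$, at which $p$ is smaller. Each $t_i$ lies in at most one selected interval for each larger value of $p$. The discarded weight is thus at most

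$$\sum_i4^{-p(t_i)}\sum_{m\ge1}4^{-m}=\frac13\sum_i4^{-p(t_i)}.\qquad\square$$

*Lemma A.3:* Let $X$ be a $d\times d$ contraction and $Z$ a contraction with $d$ columns. If $\sigma_n(ZX)\ge0.9$, then for every $z$,

$$|Xz|\le2|ZXz|+3\sigma_{n+1}(X)|z|.$$

*Proof:* Put $\sigma=\sigma_{n+1}(X)$. The claim is trivial if $\sigma\ge1/3$. Otherwise let $X_n$ be the singular value truncation of $X$ to rank $n$. Then $\|X_n\|\le1$, $\|X-X_n\|=\sigma$, and $\sigma_n(ZX_n)>1/2$.

Hence $|ZX_ny|\ge|y|/2\ge|X_ny|/2$ on an $n$-dimensional subspace, which $X_n$ maps onto its whole range. It follows that

$$|X_nz|\le2|ZX_nz|\le2|ZXz|+2\sigma|z|.$$

Adding $|(X-X_n)z|\le\sigma|z|$ completes the proof. □

The remaining lemmas use the notation of Steps 1–4. The next one compares weakly damped solutions at two different gains.

Suppose that $J=[a,b]$ and $D_n^j(J)\le\eta$. Let the $n$ columns of $V(a)$ be orthonormal right singular vectors of $\Phi_j(b,a)$ for $\sigma_1,\dots,\sigma_n$. For $r\in J$, define

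$$V(r)=\Phi_j(r,a)V(a),\qquad W(r)=\gamma_j^{1/2}B(r)V(r),\qquad\mu(dr)=2\|W(r)\|_F^2\,dr,\tag{A.1}$$

and put $W=0$ outside $J$. Since $\frac d{dr}V^TV=-2W^TW$,

$$e^{-\eta}I\le V^TV\le I\ \text{ on }J,\qquad\mu(J)=\sum_{i\le n}(1-\sigma_i^2)\le\eta.\tag{A.2}$$

*Lemma A.4:* In the setting of (A.1), let $J'=[a',b']\subset J$, let $j'$ be any index, and put $m=\mu(J')/\kappa(j,j')$. Then:

(i) $\sigma_n\big(\Phi_{j'}(b',a')V(a')\big)^2\ge e^{-\eta}-m$.

(ii) If $D_n^{j'}(J')=\eta$, then $m\ge\eta/2$.

*Proof:* Put $\tilde V(r)=\Phi_{j'}(r,a')V(a')$. Let $\mathcal L'$ be defined like $\mathcal L$, but on $J'$. Column by column,

$$(I+\gamma_{j'}\mathcal L')B\tilde V=B(\cdot)V(a')=(I+\gamma_j\mathcal L')BV\quad\text{on }J'.$$

Since $\langle\mathcal L'y,y\rangle\ge0$, expanding the squares gives

$$\|(I+\gamma_j\mathcal L')y\|\le\max(1,\gamma_j/\gamma_{j'})\,\|(I+\gamma_{j'}\mathcal L')y\|.$$

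The two operators commute, so $\|B\tilde V\|\le\max(1,\gamma_j/\gamma_{j'})\|BV\|$ in $L^2(J')$ with the Frobenius norm. The positive semidefinite matrix

$$\Delta=V(a')^TV(a')-\tilde V(b')^T\tilde V(b')=2\gamma_{j'}\int_{J'}\tilde V^TA\tilde V\,dr$$

therefore has trace at most $m$. Together with (A.2), this proves (i).

For (ii), note that $U=V(a')\big(V(a')^TV(a')\big)^{-1/2}$ has orthonormal columns. Let $\sigma_i'$ be the singular values of $\Phi_{j'}(b',a')$. Then

$$1-e^{-\eta}\le\sum_{i\le n}(1-\sigma_i'^2)\le n-\|\Phi_{j'}(b',a')U\|_F^2\le e^\eta\operatorname{tr}\Delta.$$

Hence $m\ge e^{-\eta}(1-e^{-\eta})\ge\eta/2$. □

The last two lemmas supply the estimates used in Step 4. The first combines the classical $TT^*$ method with the weak-type proof of Carleson's embedding theorem.

*Lemma A.5:* $\|T_n\|\le CQ_n^{1/2}$.

*Proof:* For each $t$, put $r_0=t$ and let $r_l=r_l(t)$ be the largest point with $D_n^{j(t)}([r_l,r_{l-1}])=\eta$. Then $r_1=a_n$ and $r_l\to-\infty$. Write $T_n=\sum_{l\ge1}T_{n,l}$, where $T_{n,l}$ integrates over $(c_{n-1},c_n]\cap(r_l,r_{l-1}]$. On this interval, (3.8) and superadditivity give

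$$|z_t|\le\delta_l\,\alpha_n(t),\qquad\delta_l=8e^{-\eta(l-2)/2}.$$

Fix $l$, and put $J_t=(r_l(t),t]$, $\nu(dt)=\alpha_n(t)^2dt$ and $q=lQ_n$. By (3.9),

$$\int_{J_t}\kappa(j(t),j(t'))\,\nu(dt')\le q.\tag{A.3}$$

The kernel of $T_{n,l}T_{n,l}^*$ is symmetric. For $t'\le t$ it vanishes unless $t'\in J_t$, and by (3.5) its modulus is at most

$$2\delta_l^2\,\kappa(j(t),j(t'))^{1/2}\alpha_n(t)\alpha_n(t').$$

Hence $\|T_{n,l}\|^2\le4\delta_l^2\|H\|$, where $H$ acts on $L^2(\nu)$ by

$$Hg(t)=\int_{J_t}2^{-|j(t)-j(t')|}g(t')\,\nu(dt').$$

Let $p(t)$ be either $j(t)$ or $-j(t)$, and put $R_t=\{t'\in J_t:p(t')\ge p(t)\}$. It suffices to bound, for both signs, the operator obtained from $H$ by integrating over $R_t$ only. Put $\omega=4^{-p}\nu$. Under the isometry $g\mapsto2^pg$ from $L^2(\nu)$ to $L^2(\omega)$, that operator becomes

$$\mathcal Mg(t)=4^{p(t)}\int_{R_t}g\,d\omega.$$

By (A.3), $\omega(R_t)\le q\,4^{-p(t)}$. So $\mathcal M$ has norm at most $q$ on $L^\infty(\omega)$.

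Let $F$ be a simple subset of $\{|\mathcal Mg|>\tau\}$ and apply Lemma A.2. The sets $R_{t_i}$ cover $F$, and $4^{-p(t_i)}\le\tau^{-1}\int_{J_{t_i}}|g|\,d\omega$. Therefore

$$\omega(F)\le q\sum_i4^{-p(t_i)}\le\frac{3q}{2\tau}\int|g|\,d\omega.$$

The Marcinkiewicz interpolation theorem now bounds $\mathcal M$ on $L^2(\omega)$ by $Cq$. Thus $\|T_{n,l}\|\le C\delta_l(lQ_n)^{1/2}$, and summing over $l$ proves the lemma. □

*Lemma A.6:* $Q_n\le C\big(d+\|T_{>n}\|^2+Q_{n+1}\big)$.

*Proof:* Fix $J=[a,b]$ and $j$ as in (3.9), and define $V$, $W$ and $\mu$ by (A.1). Put

$$\kappa_t=\kappa(j,j(t)),\qquad J_t=(a_n(t),t],\qquad\lambda=1/64.$$

We must bound $\int_J\kappa_t\alpha_n(t)^2dt$. Divide $J\cap[0,N)$ into three sets:

- $F_1$, where $a_n(t)<a$;
- $F_2$, where $a_n(t)\ge a$ and $\mu(J_t)>\lambda\kappa_t$;
- $F_3$, where $a_n(t)\ge a$ and $\mu(J_t)\le\lambda\kappa_t$.

We first record a consequence of Lemma A.2. Let $F\subset F_2\cup F_3$ be measurable, let $g\ge0$ and $\theta>0$, and suppose that every $t\in F$ satisfies

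$$\mu(J_t)\ge\theta\kappa_t,\qquad\int_{J_t}\kappa(j(t),j(t'))\,g(t')\,dt'\le q.$$

Then

$$\int_F\kappa_t\,g(t)\,dt\le3\eta q/\theta.\tag{A.4}$$

To see this, split $F$ according to whether $j(t)\ge j$ or $j(t)<j$. Apply Lemma A.2 to a simple subset of either part, with $p(t)=|j(t)-j|$. When $p(t_i)\le p(t)$, we have $\kappa_t=\kappa_{t_i}\kappa(j(t_i),j(t))$. The integral over the subset is thus at most

$$q\sum_i\kappa_{t_i}\le\frac{3q}{2\theta}\,\mu(J).$$

Adding the two parts and using (A.2) gives (A.4).

*The set $F_1$.* Here

$$\alpha_n(t)^2\le|z_t(a)|^2\le\gamma(t)\|B(t)\Phi_{j(t)}(t,a)\|_F^2.$$

For each fixed $j'$, we have $\int_J\gamma_{j'}\|B(t)\Phi_{j'}(t,a)\|_F^2\,dt\le d/2$. Since $\sum_{j'}\kappa(j,j')\le5/3$, the set $F_1$ contributes at most $d$.

*The set $F_2$.* Apply (A.4) with $g=\alpha_n^2$, $q=Q_n$ and $\theta=\lambda$. The contribution is at most $3\eta Q_n/\lambda\le Q_n/2$.

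*The set $F_3$.* Fix $t\in F_3$. On $[a_n,t]$,

$$\frac d{dr}\big(V^Tz_t\big)=\frac{\gamma(t)-\gamma_j}{\sqrt{\gamma(t)\gamma_j}}\,W^TG_t,\qquad V(t)^Tz_t(t)=\sqrt{\frac{\gamma(t)}{\gamma_j}}\;W(t)^Te(t).$$

Both scalar factors have modulus at most $\kappa_t^{-1/2}$. Integrate from $a_n$ to $t$ and split the integral at $c_n$. This gives

$$\kappa_t^{1/2}|V(a_n)^Tz_t(a_n)|\le\|W(t)\|_F+|T_{>n}W(t)|+\Big|\int_{a_n}^{c_n}W^TG_t\,dr\Big|,\tag{A.5}$$

where $T_{>n}$ acts on each column of $W$. By the Cauchy–Schwarz inequality, (3.5) and (3.8), the last term is at most

$$\tfrac12\,\mu(J_t)^{1/2}|z_t(c_n)|\le2(\lambda\kappa_t)^{1/2}\alpha_n=\tfrac14\,\kappa_t^{1/2}\alpha_n.$$

Next apply Lemma A.3 with $X=\Phi_{j(t)}(a_{n+1},a_n)^T$, $Z=V(a_n)^T$ and $z=z_t(a_{n+1})$. Its hypothesis holds because Lemma A.4(i) gives $\sigma_n(ZX)^2\ge e^{-\eta}-\lambda>0.81$. By (3.6),

$$\alpha_n\le2|V(a_n)^Tz_t(a_n)|+4\beta_n,$$

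where

$$\beta_n=\alpha_{n+1}\exp\big(-\tfrac12D_{n+1}^{j(t)}([a_n,a_{n+1}])\big)\quad\text{for }n<d,\qquad\beta_d=0.$$

Substitute (A.5) and absorb the term $\frac12\kappa_t^{1/2}\alpha_n$ on the left. We obtain

$$\kappa_t^{1/2}\alpha_n\le4\|W(t)\|_F+4|T_{>n}W(t)|+8\kappa_t^{1/2}\beta_n.\tag{A.6}$$

By (A.2), the squares of the first two terms have integral at most $C(1+\|T_{>n}\|^2)$.

It remains to treat $\beta_n$ for $n<d$. For $l\ge0$, let $F_{3,l}$ be the part of $F_3$ on which

$$l\eta\le D_{n+1}^{j(t)}([a_n,a_{n+1}])<(l+1)\eta.$$

There $\beta_n^2\le e^{-l\eta}\alpha_{n+1}^2$. By superadditivity, $[a_n,t]$ is a union of at most $l+2$ intervals on which $D_{n+1}^{j(t)}\le\eta$. Lemma A.4(ii) gives $\mu(J_t)\ge\eta\kappa_t/2$. So (A.4) applies to $F_{3,l}$ with $g=\alpha_{n+1}^2$, $q=(l+2)Q_{n+1}$ and $\theta=\eta/2$. Summing over $l$,

$$\int_{F_3}\kappa_t\beta_n^2\,dt\le6Q_{n+1}\sum_{l\ge0}(l+2)e^{-l\eta}\le CQ_{n+1}.$$

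Add the contributions of the three sets and take the supremum over $J$ and $j$. The result is

$$Q_n\le d+\tfrac12Q_n+C\big(1+\|T_{>n}\|^2+Q_{n+1}\big).$$

Since $Q_n$ is finite, the lemma follows. □
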